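# The Second Player's Worst-Case Loss in Approximate Generalized Policy Iteration Is Cubic in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the guarantee of Approximate Generalized Policy Iteration (AGPI) for finite discounted zero-sum Markov games extends to both players. With max-norm errors $\epsilon$ in the evaluation step and $\epsilon'$ in the greedy step, Perolat et al. (2015) bound the maximizer's asymptotic loss by $\frac{2\gamma\epsilon+\epsilon'}{(1-\gamma)^2}$, for any number $m$ of evaluation steps. We show that, for $m\ge2$, the worst-case asymptotic loss of the minimizer's greedy strategy is exactly this quantity multiplied by
$$\Lambda_m=\frac{1-\gamma+\gamma^2-\gamma^m}{(1-\gamma)(1-\gamma^m)}\ \ge\ \frac1{2(1-\gamma)}.$$
The worst-case Nash gap is therefore cubic in the horizon, whereas it is at most quadratic for Value Iteration. We also find the exact worst case for the batch algorithm AGPI-Q, in terms of the max-norm error of one regression. It is quartic once $m$ reaches the horizon, and the lower bound uses linear least squares. Finally, for $\gamma$ near $1$, least-squares Policy Iteration incurs a cubic loss infinitely often on a four-state simultaneous game. This cannot happen on turn-based games of bounded size with deterministic strategies.

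## 1. Introduction

Solving a zero-sum Stochastic Game (SG) means finding a pair of strategies that neither player can exploit. Approximate Dynamic Programming produces such a pair naturally: each greedy step solves matrix games, whose primal and dual solutions give a strategy to each player.

Perolat et al. (2015) analysed AGPI, which ranges from Value Iteration (VI, $m=1$) to Policy Iteration (PI, $m=\infty$). They also proposed AGPI-Q to learn an approximate Nash equilibrium from data. Their bounds concern the maximizer, whose strategy is held fixed during evaluation. We ask what the same run guarantees to the minimizer. Writing $H=1/(1-\gamma)$, we prove the following.

1. For $m\ge2$ and max-norm errors, the minimizer's worst-case asymptotic loss is exactly $\Lambda_mH^2(2\gamma\epsilon+\epsilon')$. The lower bound holds at every iteration. The exponent $3$ is also sharp in $L_p$-norm (Theorems 1 and 2, Remark 2).
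2. For $m\ge2$, $\gamma\ge1/2$ and at most $\bar n\ge6$ states, the worst-case time-averaged Nash gap is of order $\min(\bar n,H)H^2(\epsilon+\epsilon')$ (Theorem 3).
3. For AGPI-Q with $m\ge2$ and max-norm regression error $\eta$, the minimizer's worst-case asymptotic loss is exactly $2(1-\gamma+\gamma^2-\gamma^m)H^4\eta$ (Theorem 4).
4. For PI with $\gamma$ near $1$, a cubic loss can recur on four states, with three features that approximate every strategy's value well. Turn-based games of bounded size with deterministic strategies obey a quadratic bound (Theorem 5, Proposition 1).

The cause is that evaluation is pessimistic. The iterates can drift about $H^2\epsilon$ below the optimal value and then recover at one state before another. The minimizer reacts to this difference with a mistake of size $H^2\epsilon$, which his opponent can make him repeat forever.

### 1.1. Tightness results for MDPs

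For Markov Decision Processes (MDPs), the bound $2\gamma H^2\epsilon$ holds for every $m$ (Scherrer et al., 2012). It is tight for PI (Bertsekas & Tsitsiklis, 1996, Example 6.4), for VI (Scherrer & Lesner, 2012) and for all $m$ (Lesner & Scherrer, 2013). These examples move a bad loop along a chain, an idea that we borrow. Russo (2020) obtains such behaviour with state aggregation. Xi & Xie (2026) obtain the quadratic amplification for Fitted-Q from sampling noise alone. Thus, in MDPs, the worst case in terms of $\epsilon$ does not depend on $m$.

### 1.2. Guarantees for Stochastic Games

Generalized Policy Iteration is due to Van der Wal (1978), and Patek (1997) analysed approximate PI in max-norm. The one-sided criterion of Perolat et al. (2015) was later used for non-stationary strategies (Perolat et al., 2016) and for policy optimization (Zhao et al., 2022). The latter authors observe that the other player can be served by a second run with the roles exchanged. Our results quantify the cost of omitting that run. To our knowledge, no lower bound beyond the quadratic one inherited from MDPs was available for the Nash gap of AGPI.

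## 2. Framework

### 2.1. Games and Bellman Operators

A game has a finite state space $S$, finite action sets, a kernel $P(s'|s,a,b)$, a reward $r(s,a,b)$ and a discount $\gamma\in(0,1)$. Stationary mixed strategies $\mu$ (maximizer) and $\nu$ (minimizer) induce a reward $r_{\mu,\nu}$ and a kernel $\mathcal P_{\mu,\nu}$. Set
$$\mathcal T_{\mu,\nu}v=r_{\mu,\nu}+\gamma\mathcal P_{\mu,\nu}v,\qquad \mathcal T_\mu v=\min_\nu\mathcal T_{\mu,\nu}v,\qquad \hat{\mathcal T}_\nu v=\max_\mu\mathcal T_{\mu,\nu}v,$$
and $\mathcal Tv=\max_\mu\mathcal T_\mu v=\min_\nu\hat{\mathcal T}_\nu v$. These operators are monotone, and adding a constant $c$ to $v$ adds $\gamma c$ to its image. The fixed points of $\mathcal T_\mu$, $\hat{\mathcal T}_\nu$ and $\mathcal T$ are denoted by $v_\mu$, $\hat v_\nu$ and $v_*$.

### 2.2. AGPI and the Two Losses

Starting from any $v_0$, iteration $k\ge1$ produces $\mu_k,\nu_k,v_k$ with
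$$\mathcal T_{\mu_k}v_{k-1}\ge\mathcal Tv_{k-1}-\epsilon'_k,\qquad \hat{\mathcal T}_{\nu_k}v_{k-1}\le\mathcal Tv_{k-1}+\epsilon'_k,\qquad v_k=\mathcal T_{\mu_k}^mv_{k-1}+\epsilon_k .$$
We call $\mu_k$ and $\nu_k$ $\epsilon'_k$-greedy. The strategy $\nu_k$ has no influence on later iterations. An *$(\epsilon,\epsilon')$-run* is one with $\|\epsilon_k\|_\infty\le\epsilon$ and $\|\epsilon'_k\|_\infty\le\epsilon'$ for all $k$.

The two losses and the Nash gap are the nonnegative functions
$$l_k=v_*-v_{\mu_k},\qquad \hat l_k=\hat v_{\nu_k}-v_*,\qquad g_k=l_k+\hat l_k .$$
Put $\xi=2\gamma\epsilon+\epsilon'$. By Theorem 1 of Perolat et al. (2015), every $(\epsilon,\epsilon')$-run satisfies
$$\limsup_k\|l_k\|_\infty\le H^2\xi. \tag{1}$$

Let $H_m=\sum_{0\le i<m}\gamma^i$ and $\gamma^\infty=0$. We use the constants
$$\beta=\frac{\xi}{1-\gamma^m},\qquad E=2\epsilon+\epsilon'+(H_m-1)\beta,\qquad D=HE,\qquad L_m=H(\gamma D+\epsilon').$$
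Expanding gives
$$L_m=\Lambda_mH^2\xi,\qquad \Lambda_m=1+\gamma H(1-1/H_m),$$
in agreement with the abstract. The factor $\Lambda_m$ increases with $m$, and $\Lambda_1=1$, $\Lambda_2=1/(1-\gamma^2)$. Hence $H/2\le\Lambda_m\le H$ for $m\ge2$. Throughout, "worst case" means the supremum over finite games and runs.

### 2.3. Example: the Ring Game

Fix $m\ge2$ and $n\ge3$, and define
$$\beta_0=\beta-\epsilon'=\gamma^m\beta+2\gamma\epsilon,\qquad \alpha=\beta_0-\gamma D,$$
$$c=\gamma(E+\beta_0)+\epsilon',\qquad R=(\gamma-\gamma^{n-1})D+\epsilon'.$$
The ring game has states $(i,z)\in\mathbb Z_n\times\{0,1\}$, and we call $i$ the *site*. The table gives the reward and next state at $(i,z)$. Rows belong to the maximizer.

| | safe | risky |
|---|---|---|
| **move** | $0;\ (i-1,0)$ | $R;\ (i,0)$ |
| **loop** | $-c;\ (i,1-z)$ | $-c;\ (i,1-z)$ |

Since $R,c\ge0$, we have $v_*=0$. Since $m\ge2$, we have $H_m-1\ge\gamma^{m-1}$, so $0\le\beta_0\le\gamma E$. Consequently,
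$$-D+2\epsilon\le-\gamma D\le\alpha\le-\gamma^2D,\qquad -c+\gamma\alpha=\alpha-\beta=-\gamma D-\epsilon'. \tag{2}$$

## 3. Error Propagation for the Minimizer

### 3.1. Upper Bound

Let $\rho,\sigma$ be distributions on $S$, let $1\le p<\infty$, and let $1/q+1/q'=1$. Let $\mathcal D$ be the set of distributions $\rho\mathcal P_{\mu^1,\nu^1}\cdots\mathcal P_{\mu^j,\nu^j}$, over all $j\ge0$ and all strategies. The concentrability coefficient is $C_q=\sup_{\pi\in\mathcal D}\|d\pi/d\sigma\|_{q,\sigma}$.

To treat both norms together, let $N$ be either
$$N(f)=\|f^+\|_\infty\qquad\text{or}\qquad N(f)=\sup_{\pi\in\mathcal D}\|f^+\|_{p,\pi}.$$
The supremum over reachable distributions follows Chen & Jiang (2019). Both functionals are monotone, subadditive and positively homogeneous. By Jensen's inequality, $N(\mathcal P_{\mu,\nu}f)\le N(f)$. It follows that
$$N(\mathcal Ov-\mathcal Ov')\le\gamma N(v-v')\qquad\text{for }\mathcal O\in\{\mathcal T_\mu,\hat{\mathcal T}_\nu,\mathcal T\}. \tag{3}$$
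Indeed, choose the maximizer's strategy, if it is free, optimally for $v$. Choose the minimizer's, if it is free, optimally for $v'$. Then $\mathcal Ov-\mathcal Ov'\le\gamma\mathcal P_{\mu,\nu}(v-v')$.

The next lemma adapts the residual recursions of Scherrer et al. (2012) and Perolat et al. (2015). Write $b_k=v_k-\mathcal T_{\mu_{k+1}}v_k$.

**Lemma 1.** *Every iteration satisfies*
$$N(v_k-\mathcal T_{\mu_k}v_k)\le\gamma^mN(b_{k-1})+N(\epsilon_k)+\gamma N(-\epsilon_k), \tag{4}$$
$$N(\mathcal Tv_{k-1}-v_k)\le N(\epsilon'_k)+(H_m-1)N(b_{k-1})+N(-\epsilon_k), \tag{5}$$
$$N(v_k-v_*)\le\gamma^mN(v_{k-1}-v_*)+N(\epsilon_k). \tag{6}$$

*Proof.* Let $x_i=\mathcal T_{\mu_k}^iv_{k-1}$. By (3), $N(x_i-x_{i+1})\le\gamma^iN(b_{k-1})$. Apply $N$ to the relations
$$v_k-\mathcal T_{\mu_k}v_k=\epsilon_k+(x_m-x_{m+1})+(\mathcal T_{\mu_k}x_m-\mathcal T_{\mu_k}v_k),$$
$$\mathcal Tv_{k-1}-v_k\le\epsilon'_k+\sum_{i=1}^{m-1}(x_i-x_{i+1})-\epsilon_k,$$
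$$v_k-v_*\le\mathcal T_{\mu_k}^mv_{k-1}-\mathcal T_{\mu_k}^mv_*+\epsilon_k .$$
The last one uses $\mathcal T_{\mu_k}v_*\le v_*$. For $m=\infty$, read $x_m=x_{m+1}=v_{\mu_k}$. ∎

**Theorem 1.** *For $1\le m\le\infty$, every $(\epsilon,\epsilon')$-run satisfies*
$$\limsup_k\|\hat l_k\|_\infty\le L_m .$$
*If instead $\epsilon$ and $\epsilon'$ bound the errors in the norm $\|\cdot\|_{pq',\sigma}$, and $C_q<\infty$, then $\limsup_k\|\hat l_k\|_{p,\rho}\le C_q^{1/p}L_m$.*

*Proof.* In the second case, Hölder's inequality gives $N(f)\le C_q^{1/p}\|f\|_{pq',\sigma}$. Since $L_m$ is linear in $(\epsilon,\epsilon')$, it suffices to prove $\limsup N(\hat l_k)\le L_m$ when $N(\pm\epsilon_k)\le\epsilon$ and $N(\epsilon'_k)\le\epsilon'$.

Let $U=\epsilon/(1-\gamma^m)$, so that $(1-\gamma)U=\epsilon/H_m$. Greediness gives $b_k\le v_k-\mathcal T_{\mu_k}v_k+\epsilon'_{k+1}$. Hence (4) and (5) yield
$$\limsup N(b_k)\le\beta+(1-\gamma)U,\qquad \limsup N(\mathcal Tv_{k-1}-v_k)\le E-(1-\gamma)U. \tag{7}$$
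We also have $N(v_*-v_k)\le\gamma N(v_*-v_{k-1})+N(\mathcal Tv_{k-1}-v_k)$. This and (6) give
$$\limsup N(v_*-v_k)\le D-U,\qquad \limsup N(v_k-v_*)\le U. \tag{8}$$
With $\nu=\nu_{k+1}$, write
$$\hat l_{k+1}=(\hat{\mathcal T}_\nu\hat v_\nu-\hat{\mathcal T}_\nu v_k)+(\hat{\mathcal T}_\nu v_k-\mathcal Tv_k)+(\mathcal Tv_k-\mathcal Tv_*).$$
By (3),
$$(1-\gamma)N(\hat l_{k+1})\le\gamma N(v_*-v_k)+\epsilon'+\gamma N(v_k-v_*),$$
and (8) concludes the proof. ∎

### 3.2. Matching Lower Bound

On the ring game, let $\mu_k$ loop at site $k\bmod n$ and move elsewhere. Start from
$$w_0(0,0)=-D,\quad w_0(0,1)=-D+2\epsilon,\quad w_0(1,\cdot)=\alpha,\quad w_0(j,\cdot)=-\gamma^jD\ \ (2\le j<n).$$
Define $w_{k,0}=w_{k-1}$ and $w_k=w_{k,m}$, where
$$w_{k,t}=\mathcal T_{\mu_k}w_{k,t-1}-2\eta_t\mathbf 1_{(k,\,(m-t)\bmod2)}\qquad(1\le t\le m).$$
We allow two schedules:

- **(A)** $\eta_m=\epsilon$, and $\eta_t=0$ for $t<m$;
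- **(B)** $\eta_t=\epsilon/H_m$ for all $t$.

Schedule (B) is needed in Section 4. For $m=\infty$ we use only (A), read as $w_k=v_{\mu_k}-2\epsilon\mathbf 1_{(k,0)}$.

**Lemma 2.** *Under either schedule, for every $k\ge0$:*

*(a) $w_k(k,0)=-D$, $\ w_k(k,1)=-D+2\epsilon$ and $w_k(k+1,\cdot)=\alpha$;*

*(b) $-\gamma^jD\le w_k(k+j,\cdot)\le0$ for $0\le j<n$;*

*(c) $w_k(i,0)=w_k(i,1)\le\gamma w_k(i-1,0)+\beta_0$ at every site $i\ne k$.*

*Moreover, for $w_k$, the strategy $\mu_{k+1}$ is $\epsilon'$-greedy, and so is the action risky at $(k,0)$.*

*Proof.* Properties (a)–(c) hold for $k=0$ by (2). We first derive their consequences and then propagate them.

**Greedy step.** Assume (a)–(c) at index $k$. The matrix game at $(i,z)$ has entries
$$X_{\rm safe}=\gamma w_k(i-1,0),\qquad X_{\rm risky}=R+\gamma w_k(i,0),\qquad X_{\rm loop}=-c+\gamma w_k(i,1-z).$$
Its value is $\max\{\min(X_{\rm safe},X_{\rm risky}),X_{\rm loop}\}$. The two values of $w_k$ at a site differ by at most $2\epsilon$, and $c\ge2\gamma\epsilon$. Thus $X_{\rm loop}\le X_{\rm risky}-R$ everywhere. Write $b_k=w_k-\mathcal T_{\mu_{k+1}}w_k$, and distinguish three cases.

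- *Site $k+1$.* Here $X_{\rm safe}=-\gamma D$ and, by (2), $X_{\rm loop}=-\gamma D-\epsilon'$. So loop is $\epsilon'$-greedy, and $b_k=\beta$.
- *Site $k$.* Here $w_k(k,\cdot)\le-\gamma D\le w_k(k-1,0)$, so $X_{\rm loop}\le X_{\rm safe}-c$ and move is greedy. Both entries of its row are at least $-\gamma D$, so $b_k\le0$.
- *Other sites.* Property (c) and $w_k(i-1,0)\ge-\gamma D$ give
$$X_{\rm loop}-X_{\rm safe}\le-c+\gamma(\beta_0+\gamma E)\le-\gamma(1-\gamma)E,$$
so move is greedy. Also $w_k(i,z)-X_{\rm safe}\le\beta_0$ and $w_k(i,z)-X_{\rm risky}\le0$.

Hence $\mu_{k+1}$ is $\epsilon'$-greedy and $b_k\le\beta$. At $(k,0)$,
$$X_{\rm risky}=-\gamma^{n-1}D+\epsilon',\qquad X_{\rm safe}\ge-\gamma^nD.$$
Playing risky concedes $X_{\rm risky}\le\min(X_{\rm safe},X_{\rm risky})+\epsilon'$, so it is $\epsilon'$-greedy.

**Evaluation at the looping site.** Now assume (a)–(c) at index $k-1$, with $m$ finite. Both states of site $k$ start at $\alpha$. By (2), without errors they would have value $y_t=\alpha-H_t\beta$ after $t$ steps. This sequence is nonincreasing, and $y_m=-D+2\epsilon$.

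The errors follow the two-cycle. After step $t$, state $(k,(m-t)\bmod2)$ has value $y_t-2\sum_{u\le t}\gamma^{t-u}\eta_u$, and the other state has value $y_t$. The sum is at most $\epsilon$ and equals $\epsilon$ at $t=m$. This proves the first two identities of (a). It also shows that the values at site $k$ never fall below $-D$.

**Evaluation at the other sites.** We claim that $w_{k,t}(k+j,\cdot)\ge-\gamma^jD$ for $t\ge1$ and $0\le j<n$. At $t=0$ this holds for $j\le n-2$, and all values are at least $-D$. These two facts imply that, at site $k+j$ with $1\le j<n$, the safe entry is at least $-\gamma^jD$ and the risky entry is at least $R-\gamma D\ge-\gamma^jD$. The claim follows by induction on $t$. Values stay nonpositive because $\mathcal T_{\mu_k}0\le0$ and the errors are nonpositive. This proves (b).

At the last step, the safe entry at site $k+1$ is
$$\gamma w_{k,m-1}(k,0)=\gamma y_{m-1}=\gamma(-D+2\epsilon+\gamma^{m-1}\beta)=\alpha .$$
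The risky entry is at least $R-\gamma^2D\ge R+\alpha$. This completes (a). For $m=\infty$, the same arguments apply on letting $t\to\infty$, since $y_t\to-D+2\epsilon$ and $\gamma y_t\to\alpha$.

**Residual.** At a site $i\ne k$, the two states have the same update and receive no error, so their values agree. By monotonicity, $w_k-\mathcal T_{\mu_k}^mw_{k-1}$ takes values in $[-2\epsilon,0]$. Since $b_{k-1}\le\beta$, inequality (4) gives
$$w_k-\mathcal T_{\mu_k}w_k\le\gamma^m\beta+2\gamma\epsilon=\beta_0 .$$
Finally, $\mathcal T_{\mu_k}w_k(i,z)\le\gamma w_k(i-1,0)$ for $i\ne k$, which proves (c). ∎

**Theorem 2.** *Let $2\le m\le\infty$, $n\ge3$ and $\epsilon,\epsilon'\ge0$. There is a deterministic game with $2n$ states and two actions per player, and an $(\epsilon,\epsilon')$-run on it, such that for every $k\ge1$,*
$$\max_s\hat l_k(s)\ge(1-\gamma^{n-2})L_m,\qquad \min_s\hat l_k(s)\ge\gamma^n(1-\gamma^{n-2})L_m .$$
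*In particular, the max-norm bound of Theorem 1 cannot be lowered, even for the best iterate.*

*Proof.* Use schedule (A). Set $v_k=w_k+u_k$, where the constants $u_k$ satisfy $u_0=0$ and $u_k=\gamma^mu_{k-1}+\epsilon$. This preserves greediness and changes the errors to $\epsilon-2\epsilon\mathbf 1_{(k,0)}$, which have norm $\epsilon$. Let $\nu_{k+1}$ play risky at $(k,0)$ and greedily elsewhere.

Let $f$ be the value of always moving against $\nu_{k+1}$. Then $\hat l_{k+1}\ge f$, $\ 0\le f\le HR$, and
$$f(k,0)=HR\ge(1-\gamma^{n-2})L_m .$$
If risky has probability $\pi$ at $(i,z)$, then $R+\gamma f(i,0)\ge f(i,0)$ gives
$$f(i,z)\ge\pi f(i,0)+(1-\pi)\gamma f(i-1,0).$$
For $z=0$ we deduce $f(i,0)\ge\gamma f(i-1,0)$; when $\pi=1$, use $f(i,0)=HR$ instead. The same lower bound then holds for $z=1$. Going around the ring gives $f\ge\gamma^nHR$. ∎

**Remark 1 (ties can be removed).** Let $\epsilon'=0<\epsilon$. Keep the game and the strategies $\mu_k$, and multiply all $\eta_t$ by $1+\tau$ for a small $\tau>0$. By contraction, all values change by $O(\tau)$, uniformly in $k$.

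The three comparisons that select move, risky at $(k,0)$, and safe at the last step at site $k+1$ have positive margins independent of $k$. They therefore persist. By induction we still have $w_k(k+1,\cdot)=\alpha$, while now $w_k(k,0)=-D-2\tau\epsilon$. Thus, for $k\ge1$, $\mu_{k+1}$ is the only greedy strategy and risky is the only greedy choice at $(k,0)$.

**Remark 2 (sharpness in $L_p$).** Take $m\ge2$, $\gamma\ge1/2$, $\epsilon'=0$, $n=\lceil H\rceil+2$ and $\sigma$ uniform. The sequence $(w_k)$ is itself a run, with errors supported on one state. Since $C_q\le(2n)^{1/q'}$, we have $C_q^{1/p}\|\epsilon_k\|_{pq',\sigma}\le2\epsilon$. Also $\gamma^n\ge1/32$ and $1-\gamma^{n-2}\ge1/2$. So for all $p,q,\rho$ and $k$,
$$\|\hat l_k\|_{p,\rho}\ \ge\ \frac{H^3}{256}\,C_q^{1/p}\sup_j\|\epsilon_j\|_{pq',\sigma}.$$
The coefficients of Perolat et al. (2015) are discounted averages bounded by $C_q$. Their $L_p$ bound therefore fails for the minimizer by a factor of order $H$.

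### 3.3. Dependence on the Number of States

The ring uses about $H$ states to keep the loss cubic at all times. This many are necessary.

**Theorem 3.** *Every $(\epsilon,\epsilon')$-run satisfies*
$$\limsup_{K}\frac1K\sum_{k=1}^K\|g_k\|_\infty\le|S|\,H^2(2\epsilon+3\epsilon').$$
*For $m\ge2$, $\gamma\ge1/2$ and $\bar n\ge6$, the supremum of the left side over games with at most $\bar n$ states is $\Theta\big(\min(\bar n,H)H^2(\epsilon+\epsilon')\big)$, with absolute constants.*

*Proof.* Let $\delta_k=\mathcal Tv_k-v_k$ and $B=\beta+(1-\gamma)U$. Since $\delta_k\ge-b_k$, (7) gives
$$-o(1)\le\delta_k+B\le v_{k+1}-v_k+E+\beta+o(1).$$
Iterating the two players' operators from $v_k$ gives
$$\hat v_{\nu_{k+1}}\le v_k+H(\max_s\delta_k(s)+\epsilon'),\qquad v_{\mu_{k+1}}\ge v_k-HB-o(1).$$
Hence
$$\|g_{k+1}\|_\infty\le H\epsilon'+H\sum_s(\delta_k(s)+B)+o(1).$$
Now average over $k$. The differences $v_{k+1}-v_k$ telescope, and $(v_k)$ is bounded by (8). Since $E+\beta=2\epsilon+\epsilon'+H\xi\le2H(\epsilon+\epsilon')$, the first claim follows.

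Theorem 1 and (1) also bound the limit by $(H+1)H^2\xi$. For the lower bound, apply Theorem 2 with $n=\lfloor\bar n/2\rfloor$, and use $1-\gamma^j\ge(1-e^{-1})\min(1,j/H)$. ∎

## 4. Application to AGPI-Q

### 4.1. Algorithm

On functions $Q(s,a,b)$, define
$$\mathcal T_\mu Q=r+\gamma P\big[\min_bQ(\cdot,\mu,b)\big],\qquad \mathcal TQ=r+\gamma P[\operatorname{val}Q],$$
where $\operatorname{val}Q(s)$ is the value of the matrix game $Q(s,\cdot,\cdot)$.

AGPI-Q has a finite parameter $m$ and starts from $Q_0=0$. We number its regressions consecutively. The pair $(\mu_k,\nu_k)$ solves the matrix games of $Q_{(k-1)m}$. The function $Q_t$ is obtained by regressing sampled values of $\mathcal T_{\mu_{\lceil t/m\rceil}}Q_{t-1}$ on a hypothesis space $\mathcal F$, using a fixed batch. The regression error is
$$e_t=Q_t-\mathcal T_{\mu_{\lceil t/m\rceil}}Q_{t-1}. \tag{9}$$
When $\|e_t\|_\infty\le\eta$, Eq. (11) of Perolat et al. (2015) bounds the maximizer's asymptotic loss by $O(H_mH^2\eta)$, which is at most cubic.

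### 4.2. Analysis

The errors are now determined by regression, so we must show that the ones we need can occur. Call a batch *exact* if it contains every triple $(s,a,b)$ equally often, with empirical transition frequencies equal to $P$. As in Tsitsiklis & Van Roy (1996), we use the ability of least squares to offset discounting.

**Lemma 3.** *Let $(Q_t,\mu_k)$ satisfy (9) on a finite game, with $Q_0=0$ and greedy $\mu_k$. Suppose that $(e_t)$ has period $J\ge2$ and that $\|e_t\|_\infty\le\eta$, where $\eta>0$. One can add finitely many states, unreachable from the original ones, and choose an exact batch and a linear space $\mathcal F$ with the following property. AGPI-Q with squared loss, making the same greedy choices, reproduces $(Q_t)$ on the original game, and all its regression errors have max-norm at most $\eta$.*

*Proof.* **The game.** Let $X$ be the set of original triples, and put $\zeta=\gamma\eta/2$. Add the following states.

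- A copy of each original state, with the same actions, rewards and (original) successors. The copy of the triple $x$ is denoted by $x'$.
- An absorbing state $\Omega$ with reward $0$, and a state $o$ that leads to $\Omega$ with reward $-\eta$.
- Clock states $(j,i)\in\mathbb Z_J\times\{0,\dots,M\}$, with a single action. State $(j,i)$ leads to $(j-1,0)$ with probability $1/2$. Otherwise it leads to $o$ if $j=1$, and to $\Omega$ if $j\ne1$. Its reward is $\zeta$ if $j=1$, and $0$ otherwise.

The batch lists the triples equally often with exact frequencies. We assume here that $P$ is rational; our application is deterministic, and two samples per triple then suffice. (For irrational $P$, read the batch as a weighted one.) Each regression is thus the Euclidean projection of the exact target onto $\mathcal F$.

**The features.** Consider the positive definite $J\times J$ matrix
$$\Gamma_{jt}=2\langle e_j,e_t\rangle+\eta(\eta-\zeta)\mathbf 1_{j=t}.$$
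Take $M\ge4\|\Gamma\|/\zeta^2$ and set $G=\frac\zeta2I+\big(\frac{\zeta^2}4I-\Gamma/M\big)^{1/2}$. This matrix is symmetric, with $MG(\zeta I-G)=\Gamma$ and $\|G-\zeta I\|\le\zeta/2$.

Let $\mathcal F$ be spanned by $\mathbf 1_o$, $\mathbf 1_\Omega$, the functions $\mathbf 1_x+\mathbf 1_{x'}$, and
$$\phi_j=(e_j,\,-e_j,\,\eta\mathbf 1_j,\,G\mathbf 1_j,\dots,G\mathbf 1_j),\qquad j\in\mathbb Z_J .$$
The blocks of $\phi_j$ correspond to $X$, its copy, and the clock layers $0,\dots,M$. It vanishes at $o$ and $\Omega$.

**The run.** We show by induction that the target of regression $t$ equals $\mathcal T_{\mu_{\lceil t/m\rceil}}Q_{t-1}$ on $X$ and its copy, $-\eta$ at $o$, $0$ at $\Omega$, and $\zeta\mathbf 1_t$ on every clock layer. For $t=1$ the target is the reward, so this holds.

Given such a target, consider the element of $\mathcal F$ obtained by setting its clock coordinates to zero and adding $\phi_t$. It differs from the target by
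$$\big(e_t,\,-e_t,\,(\eta-\zeta)\mathbf 1_t,\,(G-\zeta I)\mathbf 1_t,\dots,(G-\zeta I)\mathbf 1_t\big).$$
This vector has max-norm at most $\eta$. It is orthogonal to $\mathbf 1_o$, $\mathbf 1_\Omega$ and all $\mathbf 1_x+\mathbf 1_{x'}$. Its inner product with $\phi_j$ is $\Gamma_{jt}+M\big(G(G-\zeta I)\big)_{jt}=0$. So this element is the least-squares fit.

The fit equals $Q_t$ on $X$, $\eta\mathbf 1_t$ on layer $0$, and $-\eta$ at $o$. The value at $o$ cancels the reward of the states $(1,i)$. The next clock target is therefore $\zeta\mathbf 1_{t+1}$. ∎

**Theorem 4.** *Let $\eta>0$ and $L_m^Q=2(1-\gamma+\gamma^2-\gamma^m)H^4\eta$.*

*(i) If $\|e_t\|_\infty\le\eta$ for all $t$, then $\limsup_k\|\hat l_k\|_\infty\le L_m^Q$.*

*(ii) Let $m\ge2$ and $\theta<1$. There are a finite game, an exact batch and a linear space $\mathcal F$ on which AGPI-Q with squared loss has $\|e_t\|_\infty\le\eta$ for all $t$ and $\|\hat l_k\|_\infty\ge\theta L_m^Q$ for all $k\ge2$. This holds for a suitable choice in the first greedy step, where all strategies tie, and for any later greedy choices.*

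*Proof.* **Upper bound.** By contraction, the error accumulated over one iteration is at most $\epsilon=H_m\eta$, and $\epsilon'=0$. The derivation of (8) uses only (3), greediness and $\mathcal T_\mu\le\mathcal T$. It therefore applies to $Q$-functions in max-norm. With $Q_*=r+\gamma Pv_*$, we get
$$Q_*-(D-U)-o(1)\le Q_{km}\le Q_*+U+o(1).$$
Hence
$$\hat{\mathcal T}_{\nu_{k+1}}v_*=\max_aQ_*(\cdot,a,\nu_{k+1})\le\operatorname{val}Q_{km}+D-U+o(1)\le v_*+D+o(1).$$
So $\hat l_{k+1}\le HD+o(1)$, and $HD=2H_m\Lambda_mH^2\eta=L_m^Q$.

**Lower bound.** Take the ring game with $\epsilon'=0$ and $\epsilon=H_m\eta/(\gamma(1+\tau))$. Use schedule (B), modified as in Remark 1. Each step then has error $-2\eta/\gamma$ at one state. Number the steps consecutively, and center the errors by adding constants as in Theorem 2. This gives a sequence
$$x_t=\mathcal T_{\mu_{\lceil t/m\rceil}}x_{t-1}+f_t,\qquad \|f_t\|_\infty=\eta/\gamma,$$
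where $(f_t)$ has period $nm$. The functions $Q_t=r+\gamma Px_t$ satisfy (9) with $e_t=\gamma Pf_t$, and they have the same greedy strategies as $x_t$.

To start from zero, use reward shaping (Ng et al., 1999) with $\Phi=\mathcal T_{\mu_1}x_0$. Replace $r$ by $r+\gamma P\Phi-\Phi$ and $Q_t$ by $Q_t-\Phi$. This preserves (9), the greedy strategies and the losses. Now $\min_bQ_0(\cdot,\mu_1,b)=0$, so replacing $Q_0$ by $0$ leaves $Q_1$ unchanged.

Apply Lemma 3. By Remark 1, from $k=2$ on, $\mu_k$ is forced on the ring and $\nu_k$ must play risky at $(k-1,0)$. The loss at that state is at least $(1-\gamma^{n-2})L_m^Q/(1+\tau)$. Take $n$ large, and then $\tau$ small. ∎

**Remark 3.** We have $L_1^Q=2H^2\eta$ and $L_2^Q=2H^3\eta$. For $m\ge H\ge2$, $L_m^Q$ is of order $H^4\eta$.

## 5. A Four-State Example

The ring grows with the horizon, and so does its concentrability coefficient. The features of Lemma 3 are also designed around a given error sequence. For PI, neither is needed if the cubic loss only has to recur.

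We consider least-squares PI, $v_k=\Pi v_{\mu_k}$, where $\Pi$ is the Euclidean projection onto a subspace $\mathcal F$. Greedy steps are exact. When the maximizer has several optimal mixed actions, any extreme point of the optimal set may be returned.

Let $h=1-\gamma$. At a state $i\in\{1,2\}$, with $j$ the other one, rewards and next states are as follows.

| | hold | pass |
|---|---|---|
| **plain** | $0;\ i$ | $0;\ j$ |
| **bid** | $-12h;\ i$ | $12h^2;\ j$ |
| **reset** | $-4h$; $i$ with probability $2/3$, else $j$ | as for hold |

State 3 leads to state 1 with reward $0$. State 4 is as follows.

| | safe | risky |
|---|---|---|
| **enter** | $0;\ 1$ | $1;\ 4$ |
| **wait** | $-5h;\ 4$ | $-5h;\ 4$ |

Take $\mathcal F=u^\perp$, where $u=(8h-\gamma,\,-8h,\,1,\,0)$. Since $\mathcal T0=0$, we have $v_*=0\in\mathcal F$. For small $h$ the rewards lie in $[-1,1]$. With $\sigma$ uniform, $C_q\le4$.

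**Theorem 5.** *There are absolute constants $C$ and $\gamma_0<1$ such that the following holds for $\gamma\ge\gamma_0$.*

*(i) Every stationary $\mu$ satisfies $\|\Pi v_\mu-v_\mu\|_\infty\le\epsilon:=C(1-\gamma)^2$.*

*(ii) If $0<|v_0(1)-v_0(2)|\le6(1-\gamma)$, then $\|l_k\|_\infty\le7$ for all $k$, while $\hat l_k(4)=H=H^3\epsilon/C$ for infinitely many $k$.*

*Proof.* All implicit constants are absolute, and $h$ is small.

**The projection.** Write $\Delta(v)=v(1)-v(2)$. Since $v_\mu(3)=\gamma v_\mu(1)$, we have $\langle u,v_\mu\rangle=8h\Delta(v_\mu)$. Therefore
$$\Pi v_\mu=v_\mu-\frac{8h\Delta(v_\mu)}{\|u\|_2^2}\,u,\qquad \Delta(\Pi v_\mu)=\kappa\,\Delta(v_\mu),$$
where $\kappa=1+8h(\gamma-16h)/\|u\|_2^2=1+4h+O(h^2)$.

Let $i\in\{1,2\}$ have the larger value of $v_\mu$. Passing at $i$ pays at most $12h^2$ and leads to $j$ with probability at least $1/3$. Hence
$$v_\mu(i)\le12h^2+\gamma v_\mu(i)-\gamma|\Delta(v_\mu)|/3 .$$
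As $v_\mu(i)\ge-12$, we get $|\Delta(v_\mu)|=O(h)$, which proves (i).

**The greedy step at states 1 and 2.** Let $d=d_k=\gamma|\Delta(v_k)|$, and suppose that $0<d<12h$. Let $i$ be the state with the larger value of $v_k$. Subtract $\gamma v_k(j)$ from both matrix games.

At $j$, the hold column is $(0,\,-12h,\,d/3-4h)$ and the plain row is $(0,d)$. So plain is the only optimal action.

At $i$, the rows are $(d,0)$, $(d-12h,\,12h^2)$, and the constant row $2d/3-4h$. The unique best mixture of the first two bids with probability $x=d/(12h(1+h))$ and guarantees $hd/(1+h)$. Set
$$d_*=\frac{12h(1+h)}{2-h}=6h+O(h^2).$$
Then $\mu_{k+1}$ uses this mixture if $d<d_*$, resets if $d>d_*$, and does one of the two if $d=d_*$.

**The evaluation step at states 1 and 2.** In both cases,
$$v_{\mu_{k+1}}(i)=-\lambda_{k+1},\qquad v_{\mu_{k+1}}(j)=-\gamma\lambda_{k+1}.$$
Here $\lambda_{k+1}=12x$ after a bid and $\lambda_{k+1}=12/(3+\gamma)$ after a reset. Indeed, these values solve $v=\mathcal T_{\mu_{k+1}}v$, with the minimum attained by hold at $i$ and by pass at $j$.

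It follows that $d_{k+1}=\gamma\kappa h\lambda_{k+1}$. A bid thus multiplies $d_k$ by
$$\omega=\frac{\gamma\kappa}{1+h}=1+2h+O(h^2)>1,$$
and a reset gives $d_{k+1}=3h+O(h^2)$. Since $0<d_0<d_*$, all $d_k$ lie in $(0,\omega d_*]\subset(0,12h)$, and resets occur infinitely often. Moreover, $\lambda_k\le6+O(h)$.

**State 4.** The wait row is constant, so the maximizer's extreme optimal strategies there are pure. Since $u_4=0$, we have $v_k(4)=v_{\mu_k}(4)$. This value is $-5$ if $\mu_k$ waits and $\gamma v_{\mu_k}(1)$ if it enters. Together with the bound on $\lambda_k$, this gives $\|l_k\|_\infty\le7$.

Suppose that $\mu_{k+1}$ resets. Then $k\ge1$ and $d_*\le d_k\le\omega d_*$. So $v_{\mu_k}(1)=-6+O(h)$, and $v_k(4)\ge\gamma v_{\mu_k}(1)$ in both of the cases above. By (i), the wait entry at state 4 exceeds the entry (enter, safe) by at least
$$-5h-\gamma h\,v_{\mu_k}(1)+O(h^2)=h+O(h^2)>0 .$$
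Hence $\mu_{k+1}$ waits, which gives $v_{k+1}(4)=-5$. The reset gives $v_{k+1}(1)=-3+O(h)$. The next matrix game at state 4 is therefore
$$\begin{pmatrix}-3+O(h)&-4+5h\\-5&-5\end{pmatrix}.$$
Its only optimal column is risky. By entering forever, the maximizer collects $1$ at every step, so $\hat l_{k+2}(4)=H$. ∎

The slow descent in this example passes through many mixed strategies. The next statement shows that this is unavoidable.

**Proposition 1.** *Let $m=\infty$. If an $(\epsilon,\epsilon')$-run uses at most $M$ distinct strategies $\mu_k$, then $\|\hat l_k\|_\infty\le(M+1)H^2\xi$ for all large $k$. For turn-based games with deterministic $\mu_k$, one may take $M$ to depend only on the numbers of states and actions.*

*Proof.* Write $V_k=v_{\mu_k}$. Greediness and $\|v_k-V_k\|_\infty\le\epsilon$ give
$$\mathcal T_{\mu_{k+1}}V_k\ge\mathcal TV_k-\xi\ge V_k-\xi,\qquad \hat{\mathcal T}_{\nu_{k+1}}V_k\le\mathcal TV_k+\xi .$$
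Iterating $\mathcal T_{\mu_{k+1}}$ yields $V_{k+1}\ge\mathcal TV_k-H\xi\ge V_k-H\xi$.

For large $k$, the strategy $\mu_k$ occurs again later. Erase the cycles from the sequence leading from $\mu_{k+1}$ to that occurrence. At most $M-1$ transitions remain, and each lowers the value by at most $H\xi$. Thus $V_k\ge V_{k+1}-(M-1)H\xi$, and so $\mathcal TV_k\le V_k+MH\xi$. It follows that $\hat v_{\nu_{k+1}}\le V_k+H(MH+1)\xi$. Since $V_k\le v_*$, the claim follows. ∎

## 6. Conclusion and Perspectives

The quadratic guarantee of AGPI belongs to the player whose strategy is evaluated. For every $m\ge2$, the other player's greedy strategy can lose exactly $\Lambda_m$ times more in the worst case. This makes the Nash gap cubic for AGPI and up to quartic for AGPI-Q. Both orders are reached with least-squares regression.

These lower bounds concern the greedy pair of a single run, and they do not apply to all algorithms. By (1) and symmetry, a quadratic gap is recovered with $m=1$. It is also recovered by a second run with the roles exchanged, provided that run has equally small errors.

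Two questions remain open. The first is the asymptotic last-iterate loss when both $m<\infty$ and the size of the game are fixed. The second is whether sampling noise alone, under Bellman completeness, can produce the quartic amplification.
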